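# A POLYNOMIAL PRIMAL-DUAL INTERIOR-POINT METHOD FOR NONCONVEX QUADRATIC PROGRAMS OVER POLYTOPES: NONSINGULARITY IN A CENTRAL NEIGHBORHOOD SUFFICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a quadratic function, convex or not, can be minimized globally and exactly over a polytope in polynomial time whenever the primal-dual Newton matrix is nonsingular throughout a central neighborhood of fixed width. No bound on the inverse of this matrix is required. It is enough that $Q+X^{-1}Z$, where $Q$ is the Hessian, be positive semidefinite on the null space of the constraints throughout the neighborhood. On an arbitrary quadratic program over a polytope, the method returns in polynomial time either a KKT point or a nearly central point with the wrong inertia. Under the same hypotheses, cubic objectives can be minimized to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

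We also give two limits to this result. If $Q+X^{-1}Z$ is replaced by $Q+\kappa X^{-1}Z$ with any $\kappa>1$, global minimization becomes NP-hard for the Euclidean neighborhood. If the hypothesis is made only on the central path, the problem is at least as hard as the P-matrix linear complementarity problem.

**Key words.** interior-point methods, primal-dual, nonconvex quadratic programming, inertia, central neighborhood, polynomial complexity

## 1. Introduction.

Primal-dual interior-point methods have two rather different theories. For convex quadratic programming they find a global minimizer in polynomial time [17]. For nonconvex problems one proves convergence to first-order critical points [8, 19, 20], or iteration bounds that are polynomial in $1/\epsilon$ [7, 13, 23]. Some gap is to be expected. For a quadratic function over a polytope, finding a KKT point is CLS-complete [10] and finding a local minimizer is NP-hard [2]. A solver, however, notices nonconvexity mainly through the inertia of its Newton matrix. This paper asks what can be achieved when that inertia is correct near the central path.

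The question is suggested by the filter method of Silva, Ulbrich, Ulbrich, and Vicente [19]. Their iterates are kept in a central neighborhood, and their filter is designed to favor minimizers over other critical points. Two of their assumptions concern the Newton matrices at the iterates. Assumption (A4) asks that $H+\frac12X^{-1}Z$ be positive semidefinite on the null space of the constraints, where $H$ is the Hessian of the Lagrangian or an approximation of it. Assumption (A5) asks for a uniform bound on the inverses. Their solver `ipfilter`, like `ipopt` [21], checks only the inertia, which corresponds to the constant $1$ in place of $\frac12$. Their theorem states that the KKT residuals tend to zero along a subsequence.

We prove that, for a quadratic program over a polytope, a weak form of either assumption gives much more, provided it holds for the exact Hessian on a whole central neighborhood. From (A5) we keep only nonsingularity, and in (A4) we allow the constant $1$. In both cases an exact global minimizer can be computed in polynomial time (Theorem 4.1). For the neighborhood of [19], the number of Newton steps is $\sqrt n$ times the cube of a logarithm. The iteration bound itself uses the inertia only at the iterates (Theorem 3.1). The argument for global optimality covers nonlinear constraints with a bounded, connected, and regular strictly feasible set (Theorem 4.2). The polynomial bound extends to cubic objectives (Theorem 4.4), but we obtain none for nonlinear constraints.

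The constant $1$ is a threshold. With any larger constant, global minimization is NP-hard for the Euclidean neighborhood (Theorem 5.1). The neighborhood also matters. Correct inertia at all central points still allows an encoding of the P-matrix linear complementarity problem (Theorem 5.2), for which we know of no polynomial algorithm.

The closest earlier theory is that of Kojima, Megiddo, Noma, and Yoshise [16] for $P_*$ complementarity problems. Illés, Nagy, and Terlaky [14] gave a version that either solves the problem or refutes the hypothesis. These bounds are polynomial in the handicap of the matrix, which can be exponential in the input size. The hypothesis also implies nonsingularity for all positive diagonal $X$ and $Z$, which for the KKT system of a quadratic program forces convexity. Neuenhofen [18] gives a weakly polynomial method for a barrier-regularized nonconvex quadratic subproblem on a box. For programs that are convex after an unknown change of variables, the global bounds of [9] are polynomial in $1/\epsilon$.

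The difficulty is that nonsingularity comes with no margin. We create one by following a tilted path, on which the products $x_i^{1+\alpha}z_i$ decrease at a common rate. This adds $\alpha X^{-1}Z$ to the reduced Newton matrix. Since the logarithms of the variables have a polynomial range, an inverse polynomial $\alpha$ keeps the tilted path in the ordinary neighborhood, where the hypothesis applies. The ingredients have precedents. The path belongs to an inverse barrier [6], and Newton's method has been applied to transformed centrality equations in [5]. Regularization in logarithmic variables is used for matrix scaling in [3].

Section 2 introduces the neighborhood, the tilted path, and the step estimates. The method and its iteration bound are in Section 3. Global optimality and polynomial time are proved in Section 4, and Section 5 contains the two hardness results.

## 2. Interior-point framework.

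We use the notation of [19] for the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0, \tag{2.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Thus $w=(x,y,z)$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $\mu=x^Tz/n$, and

$$\ell(w)=f(x)+h(x)^Ty-x^Tz .$$

The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Quotients, logarithms, and exponentials of vectors are taken componentwise. The strictly feasible primal-dual points form the set

$$\mathcal F=\{w:\ \nabla_x\ell(w)=0,\ h(x)=0,\ (x,z)>0\}.$$

The Jacobian of $w\mapsto(\nabla_x\ell(w),h(x),Xz)$ is

$$\mathrm{KKT}(w)=\begin{pmatrix}\nabla^2_{xx}\ell(w)&\nabla h(x)&-I\\ \nabla h(x)^T&0&0\\ Z&0&X\end{pmatrix}.$$

Except in Theorem 4.2, the following assumption is in force.

ASSUMPTION 2.1. *We have $h(x)=Ax-b$, where $A$ has full row rank. The set $P=\{x\ge0: Ax=b\}$ is bounded and contains a positive point.*

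Any nonempty rational polytope can be brought to this form by linear programming. We call (2.1) a quadratic program if, in addition, $f(x)=\frac12x^TQx+c^Tx$ with $Q$ symmetric.

Let $f^*=\min_Pf$, and let $G>0$ be an upper bound for $\nabla f(x)^T(x'-x'')$ over $x,x',x''\in P$. For $w\in\mathcal F$ and $x'\in P$ we have

$$z^Tx'=z^Tx+\nabla f(x)^T(x'-x)\le n\mu+G. \tag{2.2}$$

### 2.1. Central neighborhood and inertia.

For $q\in\{2,\infty\}$ and $\beta\in(0,\frac12]$, let

$$\mathcal N_q(\beta)=\{w\in\mathcal F:\ \|Xz-\mu e\|_q<\beta\mu\}.$$

All values $\mu>0$ are included. The Euclidean neighborhood $\mathcal N_2(\beta)$ is contained in $\mathcal N_\infty(\beta)$. The latter is contained in the neighborhood $\mathcal N(\gamma,M,p)$ of [19] whenever $\gamma\le1-\beta$. A point of $\mathcal F$ is central if $Xz=\mu e$.

We say that $w$ satisfies $(\mathrm C_\kappa)$ if

$$d^T\big(\nabla^2_{xx}\ell(w)+\kappa X^{-1}Z\big)d\ge0\quad\text{whenever }\nabla h(x)^Td=0. \tag{2.3}$$

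This condition becomes weaker as $\kappa$ grows. For exact Hessians, Assumption (A4) of [19] is $(\mathrm C_{1/2})$.

By the *reduced form* we mean the quadratic form in (2.3) with $\kappa=1$, restricted to the null space. Block elimination shows that $\mathrm{KKT}(w)$ is nonsingular exactly when the reduced form is nondegenerate. The inertia test of [19, 21] asks that it be positive definite.

LEMMA 2.1. *If $\mathrm{KKT}(w)$ is nonsingular on $\mathcal N_q(\beta)$, then $(\mathrm C_1)$ holds on $\mathcal N_q(\beta)$.*

*Proof.* Let $\bar w\in\mathcal N_q(\beta)$ and $\omega=\bar X\bar z$. Every $w\in\mathcal F$ with $Xz=t\omega$, $t\ge1$, lies in $\mathcal N_q(\beta)$.

For $t$ in a compact interval these points form a compact set. Indeed, $x\in P$, and $z$ is bounded by (2.2) with $x'=\bar x$. Hence both are bounded away from zero, and they determine $y$.

The implicit function theorem therefore continues $\bar w$ to a curve $w(t)$ defined for all $t\ge1$. Along it the reduced form is nondegenerate, so its signature is constant. For large $t$ it is positive definite, because $X^{-1}Z=tX^{-2}\operatorname{diag}(\omega)$ and $P$ is compact. □

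REMARK 2.1.

1. The hypothesis of Lemma 2.1 allows many negative eigenvalues. Consider minimizing $\frac12v^THv+c^Tv$ over $[0,1]^k$, with $c\le0$ and $H_{ij}\le0$ for $i\ne j$. (This class is also tractable by conic relaxation [15].) At a point of $\mathcal N_\infty(\frac12)$, let $\omega_i$ and $\omega_i'<3\omega_i$ be the complementarity products of the lower and upper bounds. The matrix $\hat H$ of the reduced form has nonpositive off-diagonal entries, and
$$(\hat Hv)_i=-c_i+\frac{2\omega_i}{v_i}+\omega_i'\frac{2v_i-1}{(1-v_i)^2}>0 .$$
It is thus a symmetric nonsingular M-matrix, and hence positive definite.

2. The constant $1$ in Lemma 2.1 cannot be lowered. For the objective $v_1v_2$ on $[0,1]^2$, stationarity gives $\omega_i>v_1v_2$, so the reduced form is positive definite on all of $\mathcal F$. On the central path $v_1=v_2$ and $v_1^2/\mu\to1$ as $\mu\to0$. The direction $(1,-1)$ shows that $(\mathrm C_\kappa)$ eventually fails there for each $\kappa<1$.

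### 2.2. The tilted path.

Fix $w_0\in\mathcal N_q(\beta/4)$ and $\epsilon\in(0,\mu_0]$. Put $N=N_2=\lceil\sqrt n\rceil$, $N_\infty=1$, and

$$T=\Big\lceil\log_2\frac{2\mu_0}{\epsilon}\Big\rceil,\qquad R=T+2+\Big\lceil\log_2\Big(6n+\frac{2G}{\mu_0}\Big)\Big\rceil,\qquad \alpha=\frac{\beta}{20N_qR}. \tag{2.4}$$

For $w\in\mathcal F$ we write $\xi=\log(x/x_0)$, $\zeta=\log(z/z_0)$, and

$$r(w,t)=(1+\alpha)\xi+\zeta+te .$$

The tilted path is defined by $r(w,t)=0$, and it starts at $w_0$ for $t=0$. The next lemma shows that points near it are nearly central in the ordinary sense.

LEMMA 2.2. *Let $w\in\mathcal F$ and $t\in[0,T+1]$ satisfy $\mu\le3\mu_0$ and $\|r(w,t)\|\le\beta/100$. Then*

$$\|\xi\|_\infty\le R,\qquad w\in\mathcal N_q(\beta),\qquad \mu\le2\exp(-t)\mu_0 .$$

*Proof.* By (2.2), $z_0^Tx\le n\mu_0+G$ and $z^Tx_0\le3n\mu_0+G$. The components of $X_0z_0$ exceed $\mu_0/2$. Hence those of $x/x_0$ and $z/z_0$ are at most $6n+2G/\mu_0$, and $\xi_i,\zeta_i\le R-T-2$. It follows that

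$$(1+\alpha)\xi_i=r_i-\zeta_i-t\ge-R,$$

which proves the first claim.

Let $s=r(w,t)-\alpha\xi$. Then $\|s\|_q\le\beta/100+\beta/20\le\beta/16$. With $\nu=\exp(-t)\mu_0$, we have

$$Xz/\nu=(X_0Z_0/\mu_0)\exp(s).$$

Since $|s_i|\le1/32$, we have $|\exp(s_i)-1|\le1.04|s_i|$. Thus $u=Xz/\nu-e$ satisfies

$$\|u\|_q\le\frac\beta4+\frac98\cdot1.04\cdot\frac{\beta}{16}<\frac\beta3 .$$

Let $\bar u$ be the mean of the components of $u$. Then $\|\bar ue\|_q\le\|u\|_q$, so $\mu=\nu(1+\bar u)\in[\frac56\nu,\frac76\nu]$. Finally,

$$\|Xz-\mu e\|_q=\nu\|u-\bar ue\|_q\le\tfrac23\beta\nu\le\tfrac45\beta\mu .\qquad\square$$

### 2.3. Step computation and estimates.

Given $w\in\mathcal F$ and $v\in\mathbb R^n$, the step $\Delta w$ solves

$$\begin{pmatrix}\nabla^2f(x)&A^T&-I\\ A&0&0\\ (1+\alpha)Z&0&X\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y\\ \Delta z\end{pmatrix}=-\begin{pmatrix}0\\0\\XZv\end{pmatrix}. \tag{2.5}$$

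For $v=r(w,t)$ this is the Newton step towards the tilted path.

LEMMA 2.3. *Let $w\in\mathcal N_\infty(\frac12)$ satisfy $(\mathrm C_\kappa)$, and let $0<\lambda\le\min\{1,1+\alpha-\kappa\}$.*

i) *The system (2.5) has a unique solution, and*

$$\|X^{-1}\Delta x\|\le2\|v\|/\lambda,\qquad\|Z^{-1}\Delta z\|\le5\|v\|/\lambda .$$

ii) *If $f$ is quadratic and $\|v\|\le\lambda/100$, then $w+\Delta w\in\mathcal F$ and, for every $t$,*

$$\|r(w+\Delta w,t)\|\le\|r(w,t)-v\|+33\|v\|^2/\lambda^2 .$$

*Proof.* For any solution of (2.5), put $p=X^{-1}\Delta x$, $u=Z^{-1}\Delta z$, and $\omega=Xz$. The first two block rows give $\Delta x^T\nabla^2f(x)\Delta x=\Delta x^T\Delta z$. Hence $(\mathrm C_\kappa)$ yields

$$\sum_i\omega_i(p_iu_i+\kappa p_i^2)\ge0 .$$

The third block row is $u=-v-(1+\alpha)p$. Substituting it, we obtain

$$\lambda\sum_i\omega_ip_i^2\le-\sum_i\omega_ip_iv_i .$$

All $\omega_i$ lie in $(\mu/2,3\mu/2)$, so the Cauchy–Schwarz inequality gives $\|p\|\le\sqrt3\|v\|/\lambda$. Then $\|u\|\le\|v\|+2\|p\|\le5\|v\|/\lambda$. For $v=0$ these bounds and the rank of $A$ force $\Delta w=0$, so the matrix is nonsingular. This proves i).

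In ii) the equations defining $\mathcal F$ are linear, and $|p_i|,|u_i|\le1/20$. Thus $w+\Delta w\in\mathcal F$. Moreover,

$$r(w+\Delta w,t)=r(w,t)-v+(1+\alpha)\big(\log(e+p)-p\big)+\big(\log(e+u)-u\big).$$

Since $|\log(1+s)-s|\le s^2$ for $|s|\le\frac12$, the last two terms have total norm at most $2\|p\|^2+\|u\|^2\le33\|v\|^2/\lambda^2$. □

## 3. The tilted primal-dual method.

In this section (2.1) is an arbitrary quadratic program satisfying Assumption 2.1. Each iteration tests the curvature condition and takes one Newton step. The tolerances in steps 3 and 4 serve only to permit rational arithmetic.

ALGORITHM 3.1 (Tilted primal-dual method).

0. Choose $q$, $\beta$, $\kappa\in[0,1]$, $w_0\in\mathcal N_q(\beta/4)$, and $\epsilon\in(0,\mu_0]$. Define $T$, $R$, and $\alpha$ by (2.4). Set $\lambda:=\min\{\beta,1+\alpha-\kappa\}$, $\tau:=\lambda^2/400$, $t_0:=0$, and $k:=0$.
1. If $w_k$ violates $(\mathrm C_\kappa)$, stop.
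2. If $t_k\ge T$, stop.
3. Set $t_{k+1}:=t_k+\tau/N$. Choose $v$ with $\|v-r(w_k,t_{k+1})\|\le\tau/4$ and solve (2.5) at $w_k$.
4. Let $w_{k+1}$ be $w_k+\Delta w$, or any point of $\mathcal F$ whose vectors $\xi$ and $\zeta$ are each within distance $\tau/12$ of those of $w_k+\Delta w$. Set $k:=k+1$ and go to step 1.

THEOREM 3.1. *For every quadratic program satisfying Assumption 2.1, Algorithm 3.1 is well defined and its iterates lie in $\mathcal N_q(\beta)$. It stops after at most $\lceil400NT/\lambda^2\rceil$ Newton steps. If it stops in step 2, then $\mu_k\le\epsilon$.*

*Proof.* We show by induction that

$$\|r(w_k,t_k)\|\le\tau,\qquad w_k\in\mathcal N_q(\beta),\qquad\mu_k\le2\exp(-t_k)\mu_0 . \tag{3.1}$$

This is clear for $k=0$. Suppose that it holds for $k$ and that step 3 is reached. Then $w_k$ satisfies $(\mathrm C_\kappa)$, $t_{k+1}\le T+1$, and $\|v\|\le9\tau/4\le\lambda/100$. Lemma 2.3 and the tolerance in step 4 give

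$$\|r(w_{k+1},t_{k+1})\|\le\frac\tau4+\frac{33}{400}\cdot\frac{81}{16}\,\tau+\frac{3\tau}{12}<\tau .$$

They also give $\mu_{k+1}\le1.05^2\exp(\tau/6)\mu_k\le3\mu_0$. Since $\tau\le\beta/100$, Lemma 2.2 supplies the rest of (3.1).

The step count follows from the update of $t_k$. The last claim follows from (3.1) and the choice of $T$. □

For $\kappa=\frac12$ and fixed $\beta$ the bound is $O(\sqrt n\,T)$, as in the convex case, and the tilt plays no essential role. The case of interest is $\kappa=1$, where the whole margin $\lambda=\alpha$ comes from the tilt. The bound is then

$$O(\beta^{-2}\sqrt n\,R^3)\ \text{ for }q=\infty,\qquad O(\beta^{-2}n^{3/2}R^3)\ \text{ for }q=2 .$$

## 4. Global minimizers in polynomial time.

Running times refer to the Turing model. We take $1/\beta$ to be an integer. The main result is the following.

THEOREM 4.1. *Consider a quadratic program with rational data satisfying Assumption 2.1. In time polynomial in the input size and $1/\beta$, one can compute either a point of $\mathcal N_2(\beta)$ that violates $(\mathrm C_1)$ or an exact KKT point.*

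*If $(\mathrm C_1)$ holds on $\mathcal N_2(\beta)$, the output is a global minimizer. This is the case, in particular, if $\mathrm{KKT}(w)$ is nonsingular on $\mathcal N_2(\beta)$.*

We first prove a substitute for weak duality. It requires neither a quadratic objective nor linear constraints.

THEOREM 4.2. *Suppose that $\mathcal M=\{x>0:h(x)=0\}$ is bounded and connected, that $\nabla h$ has full column rank on $\mathcal M$, and that $(\mathrm C_1)$ holds on $\mathcal N_q(\beta)$. Then, for all $\bar w\in\mathcal N_q(\beta)$ and $x\in\mathcal M$,*

$$f(\bar x)\le f(x)+\sum_{i=1}^n\bar x_i\bar z_i\log\frac{\bar x_i}{x_i}. \tag{4.1}$$

*Consequently, $f(x_k)\to\inf_{\mathcal M}f$ along every sequence in $\mathcal N_q(\beta)$ with $\mu_k\to0$.*

*Proof.* Let $\omega=\bar X\bar z$. Choose $\delta>0$ so small that every vector within distance $\delta$ of $\omega$ in the maximum norm is positive and satisfies the strict inequality defining $\mathcal N_q(\beta)$. With $\psi(s)=\sqrt{1+s^2}$, define on $\mathcal M$

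$$\Phi(x)=f(x)+\sum_i\big(\delta\psi(s_i)-\omega_is_i\big),\qquad s_i=\log(x_i/\bar x_i).$$

As $\mathcal M$ is bounded, $\Phi$ tends to infinity when a component of $x$ tends to zero. Its sublevel sets are therefore compact.

Let $x$ be a critical point of $\Phi$ on $\mathcal M$, with multiplier $y$, and put

$$z_i=\big(\omega_i-\delta\psi'(s_i)\big)/x_i .$$

Then $w=(x,y,z)\in\mathcal F$. Since $|\psi'|<1$, we even have $w\in\mathcal N_q(\beta)$. The Hessian of $\Phi+h^Ty$ at $x$ is

$$\nabla^2_{xx}\ell(w)+X^{-1}Z+\delta\operatorname{diag}\big(\psi''(s_i)/x_i^2\big).$$

By $(\mathrm C_1)$ it is positive definite on the tangent space. So every critical point is isolated and is a strict local minimizer.

Consider the flow on $\mathcal M$ of the negative projected gradient of $\Phi$, which is a $C^1$ vector field. Each trajectory stays in a compact sublevel set, and hence converges to one of these minimizers. Their basins of attraction are open and disjoint, and they cover $\mathcal M$. By connectedness there is only one critical point, and it is the global minimizer.

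Since $\psi'(0)=0$, that point is $\bar x$. Letting $\delta\to0$ in $\Phi(\bar x)\le\Phi(x)$ gives (4.1). For fixed $x$, the sum in (4.1) is bounded above by a constant times $\bar\mu$, which proves the last claim. □

COROLLARY 4.3. *Let Assumption 2.1 hold, and let $(\mathrm C_1)$ hold on $\mathcal N_q(\beta)$. Then every $w\in\mathcal N_q(\beta)$ satisfies*

$$f(x)-f^*\le\theta G+n\mu\log(1/\theta)\qquad\text{for all }\theta\in(0,1].$$

*In particular, $f(x)-f^*\le(G+n)\sqrt\epsilon$ if $\mu\le\epsilon\le1$.*

*Proof.* Let $x^*$ be a global minimizer and $x'=(1-\theta)x^*+\theta x$. Then $x'\ge\theta x$ and $f(x')\le f^*+\theta G$. Apply (4.1) to $w$ and $x'$. For the last claim take $\theta=\sqrt\epsilon$. □

*Proof.* (of Theorem 4.1) We run Algorithm 3.1 with $q=2$, $\kappa=1$, and $\epsilon=2^{-L}$. Here $L$ is a sufficiently large polynomial in the input size, as required in part 3. A bound $G$ of polynomial size is obtained from bounds on $P$.

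1\. *Starting point.* One can compute in polynomial time a positive $x_0\in P$ and a vector $\hat y$ with $\|X_0A^T\hat y-e\|\le\beta/32$. This is the standard approximation of the analytic center, by linear programming followed by Newton's method [22, Chapter 3]. Choose an integer $\nu\ge\max\{2,32\|X_0\nabla f(x_0)\|/\beta\}$ of polynomial size, and set

$$y_0=\nu\hat y,\qquad z_0=\nabla f(x_0)+A^Ty_0 .$$

Then $\|X_0z_0/\nu-e\|\le\beta/16$. Hence $w_0\in\mathcal N_2(\beta/4)$ and $\mu_0\ge1$. The numbers $T$, $R$, $1/\alpha$, and the step count of Theorem 3.1 are all polynomially bounded.

2\. *Arithmetic.* Step 1 is a symmetric Gaussian elimination. Step 3 needs logarithms only to inverse polynomial accuracy.

For step 4, write the solutions of the linear equations defining $\mathcal F$ as $w_0+B\theta$, with a fixed rational matrix $B$ of full column rank and polynomial size. By (3.1) and Lemma 2.2, the logarithms of all $x_i$ and $z_i$ are polynomially bounded. Rounding $\theta$ to a fixed polynomial number of bits therefore meets the tolerance of step 4. All iterates then have polynomial size.

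A stop in step 1 gives the first kind of output. Assume from now on that the algorithm stops in step 2, at $\hat w$.

3\. *Rounding.* Let $\bar{\mathcal F}$ be the polyhedron obtained from $\mathcal F$ by allowing $(x,z)\ge0$. Put $J=\{i:\hat x_i\le\hat z_i\}$ and define the linear functions

$$\pi(w)=\sum_{i\in J}x_i+\sum_{i\notin J}z_i,\qquad g(w)=\tfrac12(c^Tx-b^Ty).$$

On $\bar{\mathcal F}$ we have $f(x)=g(w)+\frac12x^Tz$.

The minimum of $\pi$ over $\bar{\mathcal F}$ is a nonnegative rational number whose size is polynomial in the input size, uniformly in $J$. It is at most $\pi(\hat w)\le n\sqrt{2\epsilon}$, so it is zero for large enough $L$. The face $\{\pi=0\}$ is thus nonempty. It consists of KKT points, and $g=f$ on it. We output a minimizer of $g$ over this face, found by linear programming.

Suppose finally that $(\mathrm C_1)$ holds on $\mathcal N_2(\beta)$, so that a stop in step 1 is impossible. Since a global minimizer is a KKT point, $f^*$ is the value of such a linear program for some index set. Hence $f^*$ has polynomial size, and so does

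$$\min_{w\in\bar{\mathcal F}}\ \big(\pi(w)+\max\{0,g(w)-f^*\}\big).$$

By Corollary 4.3, this number is at most $n\sqrt{2\epsilon}+(G+n)\sqrt\epsilon$. It is therefore zero for large enough $L$, and the output has value $f^*$. The last assertion of the theorem follows from Lemma 2.1. □

For cubic objectives the minimizer may be irrational, and Lemma 2.3.ii is not available. The tilted path can still be followed, using a convex subproblem as the corrector. The proof is given in the appendix.

THEOREM 4.4. *Let $f$ be a polynomial of degree at most three, let all data be rational, and let Assumption 2.1 hold. Suppose that $(\mathrm C_1)$ holds on $\mathcal N_2(\beta)$, or that $\mathrm{KKT}(w)$ is nonsingular there. Then, for $\epsilon'\in(0,1)$, a point $x\in P$ with $f(x)\le f^*+\epsilon'$ can be computed in time polynomial in the input size, $1/\beta$, and $\log(1/\epsilon')$.*

## 5. Limits of the result.

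The two constructions below are written with linear inequalities. They take the form (2.1) when $x$ is the vector of all slacks. A point of $\mathcal F$ is then a strictly feasible point together with positive multipliers that satisfy stationarity. A dot denotes a direction compatible with the equality constraints.

### 5.1. The constant one is a threshold.

THEOREM 5.1. *For every fixed $\kappa>1$, it is NP-hard to compute a global minimizer of a quadratic program that satisfies Assumption 2.1 and for which $(\mathrm C_\kappa)$ holds on $\mathcal N_2(\frac12)$.*

*Proof.* We may assume that $\kappa=1+\eta$ with $0<\eta\le1$. Let $K=\lceil600/\eta\rceil$. Given a graph on $k$ vertices with adjacency matrix $W$, put $E=W/(2k)$ and $B=E-I$. Both $\|E\|$ and $\|E\|_\infty$ are at most $\frac12$. Consider

$$\min\ \tfrac12v^TBv+Ks^Tt\quad\text{s.t.}\quad s-t=Bv,\quad -e\le v\le e,\quad s+t\le4e,\quad s,t\ge0, \tag{5.1}$$

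where each of the constraints $s_i\ge0$ and $t_i\ge0$ is listed $K^2$ times.

The feasible set is bounded, and $v=0$, $s=t=e$ is strictly feasible. Every $v$ in the box extends to a feasible point with $s^Tt=0$. Since $B$ is negative definite, the global minimizers have $v\in\{-1,1\}^k$ and correspond to maximum cuts. Finding one is NP-hard [11]. It remains to verify $(\mathrm C_\kappa)$.

1\. *Stationarity.* Fix a point of $\mathcal N_2(\frac12)$. Each complementarity product lies in $(\mu/2,3\mu/2)$. Let $a_i$ and $b_i$ be the sums of the products over the copies of $s_i\ge0$ and of $t_i\ge0$. By the Cauchy–Schwarz inequality,

$$|a_i-K^2\mu|\le K\mu/2,\qquad|b_i-K^2\mu|\le K\mu/2 . \tag{5.2}$$

Let $\omega_i^\pm$ be the products for $1\pm v_i\ge0$, and let $\rho_i>0$ be the multiplier of $s_i+t_i\le4$. Put

$$\phi_i=\frac{\omega_i^+}{1+v_i}-\frac{\omega_i^-}{1-v_i},\qquad D_i=\frac{\omega_i^+}{(1+v_i)^2}+\frac{\omega_i^-}{(1-v_i)^2},$$

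so that $\phi_i^2\le\frac32\mu D_i$. Stationarity says that, for some $y$,

$$Kt_i+y_i+\rho_i=\frac{a_i}{s_i},\qquad Ks_i-y_i+\rho_i=\frac{b_i}{t_i},\qquad Bv=By+\phi . \tag{5.3}$$

At least one of $\rho_i\pm y_i$ is positive, and therefore

$$Ks_it_i\le\max\{a_i,b_i\}\le\tfrac32K^2\mu . \tag{5.4}$$

2\. *If $D_i\le K$, then $s_i^2+t_i^2\le25K\mu$.* This is immediate when $K\mu\ge1$, so let $K\mu<1$. For every $j$, (5.4) gives

$$(s_j+t_j)^2=(Bv)_j^2+4s_jt_j\le\tfrac94+6<9 .$$

Hence $\rho_j\le\frac32\mu$. Adding the first two equations of (5.3) and multiplying by $s_j+t_j$, we get

$$K(s_j+t_j)^2\ge2K^2\mu-9\mu\ge K^2\mu .$$

Multiplying the same equations by $s_j$ and $t_j$ and subtracting, we get

$$y_j(s_j+t_j)=a_j-b_j-\rho_j(s_j-t_j).$$

With (5.2), this yields $|y_j|\le\sqrt{K\mu}+\frac32\mu\le2\sqrt{K\mu}$. The last equation of (5.3) now gives

$$|s_i-t_i|\le\big(3+\sqrt{3/2}\big)\sqrt{K\mu}.$$

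The claim follows from $s_i^2+t_i^2=(s_i-t_i)^2+2s_it_i$ and (5.4).

3\. *Curvature.* Let $J_i=a_i\dot s_i^2/s_i^2+b_i\dot t_i^2/t_i^2$. The form in (2.3) is at least

$$\dot v^TB\dot v+\sum_i\big(2K\dot s_i\dot t_i+\kappa J_i+D_i\dot v_i^2\big). \tag{5.5}$$

By (5.4) and (5.2),

$$|2K\dot s_i\dot t_i|\le\frac{\max\{a_i,b_i\}}{\min\{a_i,b_i\}}J_i\le\Big(1+\frac2K\Big)J_i .$$

Using $\dot s-\dot t=B\dot v$ and the Cauchy–Schwarz inequality, we obtain

$$2K\dot s_i\dot t_i+\kappa J_i\ge\frac\eta2J_i\ge\frac{\eta K^2\mu}{4}\,\frac{(B\dot v)_i^2}{s_i^2+t_i^2}.$$

Set $u_i=-(B\dot v)_i$ if $D_i\le K$, and $u_i=\dot v_i$ otherwise. By part 2, the $i$th term of the sum in (5.5) is at least $\eta Ku_i^2/100$. Also $\|u-\dot v\|\le\|E\dot v\|\le\|\dot v\|/2$, so $\|u\|\ge\|\dot v\|/2$. Thus (5.5) is at least

$$\Big(\frac{\eta K}{400}-\frac32\Big)\|\dot v\|^2\ge0 .\qquad\square$$

We do not know whether this hardness persists, for every $\kappa>1$, when the condition is imposed on the wider neighborhood of [19].

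### 5.2. The central path alone.

A P-matrix is a square matrix $M$ whose principal minors are all positive. For every vector $p$, the problem of finding $u\ge0$ with $F(u)=Mu+p\ge0$ and $u^TF(u)=0$ then has a unique solution [4].

THEOREM 5.2. *The P-matrix linear complementarity problem reduces in polynomial time to the global minimization of quadratic programs that satisfy Assumption 2.1 and whose reduced form is positive definite at every central point.*

*Proof.* Let $M$ be an integer P-matrix of order $k$. After scaling $p$, we may assume that the solution lies in $[0,1)^k$.

For diagonal $0\le\Lambda\le I$, the determinant of $(I-\Lambda)M+\Lambda$ is a convex combination of principal minors, so it is at least one. The same is true for $M^T$. Cramer's rule gives a number $C\ge1$ of polynomial size that bounds the $\infty$-norms of the inverses of all these matrices. We note that

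$$d_i(Md)_i\le\sigma^2\ \text{ for all } i\quad\Longrightarrow\quad\|d\|_\infty\le C\sigma \tag{5.6}$$

for $\sigma\ge0$. Indeed, for each $i$ some convex combination of $d_i$ and $(Md)_i$ has absolute value at most $\sigma$.

Put $\mu_1=2\sum_{i,j}|M_{ij}|$, $S=2\mu_1+\max_{[0,1]^k}\|F\|_\infty$, and $\Gamma=4S\mu_1C^3$. Consider

$$\min\ u^Ts+(e-u)^Tt\quad\text{s.t.}\quad s-t=F(u),\quad0\le u\le e,\quad s,t\ge0,\quad s+t\le\Gamma e .$$

This problem is bounded and strictly feasible. Its objective is nonnegative, and the solution of the complementarity problem gives the value zero. If $u$ and $u'$ both give the value zero, then $d=u-u'$ satisfies $d_i(Md)_i\le0$ for all $i$, so $d=0$ by (5.6). A global minimizer therefore solves the complementarity problem.

Fix a central point and a nonzero direction. Index the $2k$ pairs $(u_i,s_i)$ and $(1-u_i,t_i)$ by $j$. Let $\pi_j\mu$ be the product of the two members of pair $j$, and let $a_j,b_j$ be their relative changes along the direction. Put

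$$\Omega=\sum_j(a_j^2+b_j^2)>0,\qquad\Sigma=\sum_j\pi_j(a_j+b_j)^2 .$$

The reduced form is at least

$$V=\mu\Omega+2\dot u^TM\dot u\ \ge\ \mu\Omega-\mu_1\|\dot u\|_\infty^2. \tag{5.7}$$

Since $\Omega\ge8\|\dot u\|^2$, we have $V>0$ if $\mu\ge\mu_1$.

Now let $\mu<\mu_1$. With $\rho=\mu e/(\Gamma e-s-t)$, stationarity reads

$$u-y+\rho=\frac{\mu e}{s},\qquad e-u+y+\rho=\frac{\mu e}{t},\qquad s-t+M^Ty=\frac{\mu e}{u}-\frac{\mu e}{e-u}.$$

Adding the first two equations gives $\min\{s_i,t_i\}\le2\mu$. Hence $s_i,t_i\le S$ and $\rho_i\le2\mu/\Gamma$. The same equations give

$$u_is_i-\mu=s_i(y_i-\rho_i),\qquad(1-u_i)t_i-\mu=-t_i(y_i+\rho_i). \tag{5.8}$$

The third equation then becomes $(M^T+D^+)y=D^-\rho$, where

$$D^\pm=\operatorname{diag}\Big(\frac{s_i}{u_i}\pm\frac{t_i}{1-u_i}\Big).$$

Multiplying by $(I+D^+)^{-1}$ shows that $\|y\|_\infty\le C\|\rho\|_\infty$. By (5.8),

$$|\pi_j-1|\le\delta:=4SC/\Gamma=1/(\mu_1C^2).$$

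The number $\dot u_i(M\dot u)_i$ is the sum of $\mu\pi_ja_jb_j$ over the two pairs belonging to $i$. Summing over $i$ gives

$$V/\mu=\Sigma+\sum_j(1-\pi_j)(a_j^2+b_j^2)\ge\Sigma-\delta\Omega .$$

This is positive if $\Sigma>\delta\Omega$. Otherwise, we use $\dot u_i(M\dot u)_i\le\mu\Sigma/4$ in (5.6) and (5.7), and obtain

$$V/\mu\ge\Omega-\mu_1C^2\Sigma/4\ge\tfrac34\Omega>0 .\qquad\square$$

## Appendix: Proof of Theorem 4.4.

The Hessian of a cubic is affine, so a lower bound on it defines a convex set. Ahmadi and Zhang [1] use this fact to find local minimizers of unconstrained cubics.

We also use the ellipsoid method [12] in the following form. Suppose that a compact convex set has a polynomial separation procedure, lies in a known ball of radius $2^{L}$, and contains a ball of radius $2^{-L}$. Consider a convex function on this set whose gradient is bounded by $2^L$ and whose values and gradients can be approximated in polynomial time. Then this function can be minimized over the set, to accuracy $2^{-L}$, in time polynomial in $L$ and the dimension.

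*Proof.* (of Theorem 4.4) By Lemma 2.1 we may assume $(\mathrm C_1)$. Choose $w_0$ as in the proof of Theorem 4.1. Use (2.4) with $q=2$ and a rational $\epsilon\le(\epsilon'/(2G+2n))^2$ of polynomial size. Note that $\alpha\le1/100$.

The tilted path $w(t)$ exists on $[0,T+1]$. Indeed, by continuity and Lemma 2.2, it stays in a compact subset of $\mathcal N_2(\beta)$ for as long as it exists. By Lemma 2.3.i, the implicit function theorem continues it from any such point. Its derivative solves (2.5) with $v=e$, so

$$\|\xi'(t)\|\le2\sqrt n/\alpha .$$

Moreover, $x(t)$ is a stationary point on $\{Ax=b\}$ of

$$\Phi_t(x)=f(x)+\frac{\exp(-t)}{\alpha}\sum_i(x_0)_i(z_0)_i\Big(\frac{(x_0)_i}{x_i}\Big)^{\alpha}.$$

The Hessian of $\Phi_t$ is $\nabla^2f(x)+(1+\alpha)D_t(x)$. Here $D_t(x)$ is diagonal with entries proportional to $x_i^{-2-\alpha}$, and $D_t(x(t))=X(t)^{-1}Z(t)$.

Suppose that we know a rational $\hat x$ with $\|\log(\hat x/x(t))\|_\infty\le\alpha/100$, as we do for $t=0$. Let $t'=t+\alpha^2/(200N)$. Then $\|\log(\hat x/x(t'))\|_\infty\le\alpha/50$. Put

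$$D^*=D_{t'}(x(t')),\qquad\mathcal B=\{x:\|x/\hat x-e\|_\infty\le\alpha/25\}.$$

On $\mathcal B$ we have $\|\log(x/x(t'))\|_\infty\le\alpha/16$, and hence

$$\exp(-\alpha/7)D^*\le D_{t'}(x)\le\exp(\alpha/7)D^* .$$

From $D_{t'}(\hat x)$ we can therefore compute a rational diagonal matrix $\hat D$ with

$$\exp(\alpha/4)D^*\le\hat D\le\exp(2\alpha/3)D^* .$$

The set

$$\mathcal S=\{x\in\mathcal B:\ Ax=b,\ \ \nabla^2f(x)+\hat D\text{ is positive semidefinite on }\ker A\}$$

is convex and has a polynomial separation procedure. By $(\mathrm C_1)$, the point $x(t')$ satisfies the matrix inequality with margin $\alpha D^*/4$. So $\mathcal S$ contains a ball around $x(t')$, relative to $\{Ax=b\}$, whose radius has a polynomially bounded logarithm.

On $\mathcal S$, the Hessian of $\Phi_{t'}$ restricted to $\ker A$ is at least

$$(1+\alpha)D_{t'}(x)-\hat D\ \ge\ \big(\exp(5\alpha/6)-\exp(2\alpha/3)\big)D^*\ \ge\ \alpha D^*/6 .$$

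Hence $\Phi_{t'}$ is strongly convex on $\mathcal S$, with minimizer $x(t')$. The logarithm of its modulus is polynomially bounded by Lemma 2.2. The ellipsoid method thus approximates $x(t')$, by a point of $\mathcal S\subset P$, to any polynomial number of bits. Rounding this point gives the next $\hat x$, with a fixed polynomial size.

After polynomially many such steps we have $t'\ge T$. Lemma 2.2 and Corollary 4.3 then give $f(x(t'))\le f^*+\epsilon'/2$. A sufficiently accurate solution of the last subproblem is the required point. □
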